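\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathcal P}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Probabilistic consensus of Markovian agents under biased influence:\\ sharp bounds and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markovian agents model of opinion dynamics, a platform sets the rate at which each opinion is imitated. For identical agents and equal rates, Bolzern, Colaneri and De Nicolao proved that all agents reach the same opinion distribution, whatever the graph. This paper deals with identical agents and unequal rates, on undirected graphs with all degrees at least $d$. The distribution of every agent is shown to approach a Frobenius eigenvector exponentially fast, up to an error $O(1/d)$, with an eigenvector and constants that do not depend on the graph. This is proved in three cases: the bias is weak, one opinion is strongly promoted, or the stand-alone rates satisfy an explicit inequality. The last case allows any bias when there are two opinions, or when the stand-alone rates depend only on the target opinion. The order $1/d$ is optimal for every biased model. For two opinions, the exact extremes of the stationary probabilities are found, and the complete graph on $d+1$ nodes is the worst topology for the favored opinion. Finally, some hypothesis is needed: with four opinions, identical agents can have stationary distributions a fixed distance apart on connected graphs of arbitrarily large minimum degree.
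\end{abstract}

\section{Introduction}

What a user of a social platform sees is selected by a ranking algorithm, and a change in the selection can alter what the user later posts \cite{Kramer}. The selection need not treat all contents alike. Promoting a message, or limiting the circulation of a rumor, makes some opinions easier to imitate than others. Since the manager has little control over who is connected to whom, it is natural to ask whether the outcome of such a policy can be predicted without knowing the network.

Models with real-valued opinions are surveyed in \cite{Proskurnikov}. Among those with finitely many opinions are the noisy voter model \cite{Granovsky} and the influence model \cite{Asavathi}. Bolzern, Colaneri and De Nicolao \cite{BCD19} introduced a model in which each agent is a Markov chain with rate matrix $Q$, and in addition imitates opinion $j$ with an intensity $\lambda_j$ chosen by the platform. Their key result, Theorems 1 and 2 of \cite{BCD19}, concerns identical agents and \emph{unbiased} influence, i.e.\ equal intensities. In that case the marginal distributions obey a closed linear equation, and on any graph they all converge to the stand-alone stationary distribution. Heterogeneous agents and second moments were later treated in \cite{BCD20,BCD22}, again for unbiased interventions. Under bias the marginal equations are no longer closed. For this case \cite{BCD19} analyzes two opinions on the complete graph, the so-called Peer Assembly, and asks whether the expected share of an opinion is independent of the topology.

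Several mean-field results bear on the biased case. On general graphs, Keliger and R\'ath \cite{Keliger} bound the error of the individual-based approximation by the inverse degree times a factor that grows exponentially in time, so that the steady state is not covered. On the complete graph the model is a Moran process, for which estimates uniform in time are known \cite{Rousset,Cloez}. Steady-state estimates based on the stability of the limit equation are available for agents coupled through a population average \cite{Ying16,Gast,Ying26}, and time-uniform estimates on graphs are available for weakly interacting diffusions \cite{LeBris}. For two opinions, positive correlations give a one-sided comparison with the mean-field equation \cite{McVinish}.

The purpose of this paper is to determine how far the consensus theorem of \cite{BCD19} extends to biased influence. Agents are identical throughout, and $d$ is a lower bound on the degrees. The role of the stand-alone distribution is taken by the Frobenius eigenvector $v$ of $Q'+\mathrm{diag}(\lambda)$. The results are the following.
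\begin{itemize}
\item Under any of three explicit conditions on $(Q,\lambda)$, every agent of every graph approaches $v$ exponentially fast, up to an error $O(1/d)$ (Theorem~\ref{th:main}). Two of the conditions allow arbitrarily large bias. The error vanishes without bias, so both theorems of \cite{BCD19} are recovered.
\item For every biased model the order $1/d$ is optimal and the expected shares do depend on the topology (Proposition~\ref{pr:peer}). This answers the question raised in \cite{BCD19}.
\item For two opinions, the smallest interval containing the stationary probabilities of all agents in all graphs with degrees at least $d$ is determined exactly (Theorem~\ref{th:binary}).
\item For a suitable model with four opinions, even approximate consensus fails, however large $d$ is (Theorem~\ref{th:counter}).
\end{itemize}

Notation and the model are given in Sections 2 and 3. Section 4 contains the main theorem. Binary opinions are studied in Section 5 and the counterexample in Section 6. Section 7 revisits a numerical example of \cite{BCD19}, and Section 8 concludes. Two longer proofs are placed in the Appendix.

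\section{Notation}

A prime denotes transposition, $\one$ is the vector of ones and $e_j$ is the $j$-th coordinate vector. The set of probability vectors in $\mathbb R^M$ is $\PP$, and $\ZZ=\{z:\one'z=0\}$. The $\ell^1$ norm is written $|z|$. For a collection $x=(x^1,\dots,x^N)$ of vectors we put $\|x\|=\max_r|x^r|$, and we use the same symbol for the induced operator norm. A single vector is identified with the collection in which it is repeated $N$ times. The upper right derivative is $D^+$. A matrix is Metzler if its off-diagonal entries are nonnegative.

We shall use the following standard fact; see Chapter 4, Section 9 of \cite{Ethier}.

\medskip\noindent\textbf{Limit principle.} Consider Markov processes with states in a fixed product of a finite set and of simplices. Suppose that their generators converge uniformly, on each test function that is polynomial in the simplex coordinates, to the generator of a process whose finite component jumps with polynomial rates and whose other components follow a polynomial vector field. Then every weak limit of their stationary distributions is stationary for the limit process.

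\section{The model of interacting agents}

\subsection{Master Markov model}

The $N$ agents are the nodes of a simple undirected graph, not necessarily connected. Agent $r$ has degree $d_r\ge d$, where $d\ge1$ is an integer. Let $w_{rs}=1/d_r$ if $s$ is a neighbor of $r$ and $w_{rs}=0$ otherwise, and write $(Wx)^r=\sum_s w_{rs}x^s$.

The opinion of agent $r$ is $\sigma^r(t)\in\{1,\dots,M\}$, with $M\ge2$, and $X^r(t)=e_{\sigma^r(t)}$. As in the linear emulative model of \cite{BCD19}, the agent moves from opinion $i$ to opinion $j\ne i$ at rate
\begin{equation}\label{eq:rate}
q_{ij}+\lambda_j (WX)^r_j .
\end{equation}
Here $Q=[q_{ij}]$ is an irreducible transition rate matrix and $\lambda_j\ge0$. The process $X(t)$ is an irreducible Markov chain. We denote by $\pi^r(t)=E[X^r(t)]$ the distribution of agent $r$ and by $\bar\pi^r$ its limit.

Let $\Lambda=\mathrm{diag}(\lambda)$ and let $\beta=\lmax-\lmin$ be the \emph{bias}. Note that $|\lambda'z|\le\beta|z|/2$ on $\ZZ$. By irreducibility we can fix $\kappa,\alpha>0$ such that
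\[
|e^{Q't}z|\le\kappa e^{-\alpha t}|z|,\qquad z\in\ZZ,\ t\ge0 .
\]
The Perron--Frobenius theorem gives a real $\rho$ and unique positive vectors $v,h$ with
\[
(Q'+\Lambda)v=\rho v,\qquad (Q+\Lambda)h=\rho h,\qquad \one'v=h'v=1 .
\]
Summing the first equation shows that $\rho=\lambda'v$. If $\beta=0$, then $v$ is the stand-alone stationary distribution.

\subsection{Deterministic network}

The drift of $X^r$ is $f^r(X)$, where
\begin{equation}\label{eq:f}
f^r(x)=Q'x^r+\Lambda y^r-(\lambda'y^r)x^r,\qquad y=Wx .
\end{equation}
The equation $\dot x=f(x)$ leaves $\PP^N$ invariant, and its flow is denoted by $\Phi_t$. On every graph $v$ is an equilibrium. With $\delta=x-v$ and $B=\Lambda-v\lambda'$, the equation takes the form
\begin{equation}\label{eq:delta}
\dot\delta^r=(Q'-\lambda'y^r I)\delta^r+B(W\delta)^r .
\end{equation}
When all the $x^r$ are equal, (\ref{eq:f}) is the replicator--mutator equation. Its solution is $e^{(Q'+\Lambda)t}x(0)$, normalized to unit sum, and it converges to $v$ uniformly on $\PP$.

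\section{Marginalization under biased influence}

\subsection{Arbitrary topology}

\begin{theorem}\label{th:main}
Assume that at least one of the following conditions holds:
\begin{itemize}
\item[\rm(H1)] $q_{ij}>v_j(\lmax-\lambda_j)$ for all $i\ne j$;
\item[\rm(H2)] $\beta<\alpha/\kappa$;
\item[\rm(H3)] some opinion, say opinion $1$, satisfies $\lambda_1-\lambda_j\ge3|q_{11}|$ for all $j\ne1$.
\end{itemize}
Then there are $C,\gamma>0$, depending only on $Q$ and $\lambda$, such that for every graph with degrees at least $d$, every initial distribution, all $t\ge0$, all agents $r\neq s$ and all opinions $i,j$,
\begin{align}
\big|\pi^r(t)-E[\Phi_t^r(X(0))]\big|&\le C\beta/d,\label{eq:m1}\\
|\pi^r(t)-v|&\le C\,(e^{-\gamma t}+\beta/d),\label{eq:m2}\\
\big|\Pr\{\sigma^r(t)=i,\ \sigma^s(t)=j\}-v_iv_j\big|&\le C\,(e^{-\gamma t}+1/d).\label{eq:m3}
\end{align}
Condition {\rm(H1)} holds for every $\lambda$ if $q_{ij}=\theta_j$ for all $i\ne j$, and in particular if $M=2$.
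\end{theorem}

If $\beta=0$, then (H2) holds and $f$ is linear on $\PP^N$, so that (\ref{eq:m1}) and (\ref{eq:m2}) reduce to Theorems 1 and 2 of \cite{BCD19}. The constant $C$ stays bounded as $\beta\to0$ with $Q$ and $\lmax$ fixed. By (\ref{eq:m3}), the stationary variance of the share of each opinion is $O(1/d)$.

The theorem rests on two lemmas. The first one says that the deterministic network is stable uniformly over all graphs.

\begin{lemma}\label{le:stab}
Under {\rm(H1)}, {\rm(H2)} or {\rm(H3)} there are $C_0,\gamma>0$ such that, on every graph,
\begin{equation}\label{eq:S}
\|\Phi_t(x)-v\|\le C_0e^{-\gamma t}\|x-v\|,\qquad x\in\PP^N,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We begin with two general observations. If $\lambda_i\ge\lambda_j$ and $i\ne j$, the vector $B(e_i-e_j)$ has zero sum and only its $i$-th entry can be positive. The unit ball of $\ZZ$ is the convex hull of the vectors $(e_i-e_j)/2$. Hence the norm of $B$ on $\ZZ$ is
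\begin{equation}\label{eq:B}
|B|=\max_{i\ne j,\ \lambda_i\ge\lambda_j}\big[\lambda_i-(\lambda_i-\lambda_j)v_i\big]\le\lmax ,
\end{equation}
and (\ref{eq:delta}) gives $\|\delta(t)\|\le e^{\lmax t}\|\delta(0)\|$. Moreover, $\dot x^r\ge(Q'-\lmax I)x^r$ entrywise. Thus for $t\ge1$ all the $x^r_j(t)$ are at least $m_0=e^{-\lmax}\min_{i,j}(e^Q)_{ij}>0$. It therefore suffices to find a function that, from a fixed time $t_0$ on, is comparable to $\|\delta\|$ and decays exponentially, with constants independent of the graph.

\emph{Case} (H1). Choose $\varepsilon>0$ such that $p_j:=v_j(\lmax+\varepsilon-\lambda_j)\le q_{ij}$ for all $i\ne j$. Put $A=Q'-p\one'$ and $K=\Lambda+p\one'$. Then
\[
f^r(x)=Ax^r+Ky^r-(\lambda'y^r)x^r .
\]
The point of this splitting is that $A$ is Metzler, $K$ is positive, and $v$ is an eigenvector of both. Following the idea of Birkhoff's projective metric \cite{Birkhoff}, let $u^r_j=x^r_j/v_j$ and
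\[
\Delta=\max_{r,i,j}u^r_i/u^r_j .
\]
For $t\ge1$ the quantity $\Delta-1$ is comparable to $\|\delta\|$.

Fix a maximizing triple $(r,i,j)$ and omit the index $r$. Then $u_i$ is the largest entry of $u$, $u_j\le1$ is the smallest, and $u_i=\Delta u_j\le\Delta$. Since $A$ is Metzler,
\[
\frac{(Ax)_i}{x_i}\le\frac{(Av)_i}{v_i}=\rho-\lmax-\varepsilon=\frac{(Av)_j}{v_j}\le\frac{(Ax)_j}{x_j}.
\]
Let $y_+$ and $y_-$ be the largest and smallest of the ratios $y_k/v_k$. We have $y_-\le1\le y_+$, and $y_+\le\Delta y_-$ because $y$ is an average of the $x^s$. For every $k$,
\[
\lmax y_-+\varepsilon\ \le\ \frac{(Ky)_k}{v_k}=\lambda_k\frac{y_k}{v_k}+(\lmax-\lambda_k)+\varepsilon\ \le\ \lmax y_++\varepsilon .
\]
Consequently
\[
\frac{d}{dt}\log\frac{u_i}{u_j}\le\frac{\lmax y_++\varepsilon}{u_i}-\frac{\lmax y_-+\varepsilon}{u_j}\le-\frac{\varepsilon(\Delta-1)}{u_i},
\]
and so $D^+\Delta\le-\varepsilon(\Delta-1)$.

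\emph{Case} (H2). On $\ZZ$ use the norm $|z|_Q=\sup_{t\ge0}e^{\alpha t}|e^{Q't}z|$, which lies between $|z|$ and $\kappa|z|$. The computation leading to (\ref{eq:B}), applied to $\lambda-\lmin\one$, gives $|B-\lmin I|\le\beta$ on $\ZZ$. Hence $|Bz|_Q\le(\lmin+\kappa\beta)|z|_Q$. Since $\lambda'y^r\ge\lmin$, equation (\ref{eq:delta}) shows that $V=\max_r|\delta^r|_Q$ satisfies $D^+V\le-(\alpha-\kappa\beta)V$.

\emph{Case} (H3). Let $q=|q_{11}|>0$. We have
\begin{equation}\label{eq:x1}
\dot x^r_1\ge-(q+\lambda'y^r)x_1^r+\lambda_1y^r_1,\qquad \lambda'y^r\le\lambda_1y_1^r+(\lambda_1-3q)(1-y_1^r).
\end{equation}
At an agent attaining $m=\min_rx^r_1$ we have $y^r_1\ge m$, and (\ref{eq:x1}) yields $\dot x_1^r\ge qm(2-3m)$. As $m(1)\ge m_0$, there is a fixed $t_0$ such that $m(t)\ge3/5$ for $t\ge t_0$. The same inequality, applied to the constant solution, gives $v_1\ge2/3$. Thus $|B|\le\lambda_1-2q$ by (\ref{eq:B}).

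Now let $V=\max_r|\delta^r|/x^r_1$, so that $|(W\delta)^r|\le Vy^r_1$. At a maximizing agent, (\ref{eq:delta}) and (\ref{eq:x1}) give, for $t\ge t_0$,
\[
D^+\frac{|\delta^r|}{x^r_1}\le V\Big(-\lambda'y^r+(\lambda_1-2q)\frac{y^r_1}{x^r_1}+q+\lambda'y^r-\lambda_1\frac{y^r_1}{x^r_1}\Big)
=qV\Big(1-\frac{2y_1^r}{x^r_1}\Big)\le-\frac{qV}{5}.\qedhere
\]
\end{proof}

The second lemma passes from the deterministic network to the Markov chain. It uses the generator comparison of \cite{Ying16,Gast}, adapted to sparse graphs, and is proved in the Appendix.

\begin{lemma}\label{le:transfer}
If {\rm(\ref{eq:S})} holds, there is a constant $C$, depending only on $Q$, $\lmax$, $C_0$ and $\gamma$, such that for every deterministic initial state $X(0)=x$, all $t\ge0$ and all $r\ne k$,
\[
|\pi^r(t)-\Phi^r_t(x)|\le C\beta/d,\qquad
\big|E[X^r_i(t)X^k_j(t)]-\Phi^r_t(x)_i\,\Phi^k_t(x)_j\big|\le C/d .
\]
\end{lemma}

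\begin{proof}[Proof of Theorem \ref{th:main}]
Conditioning on $X(0)$ and applying the two lemmas gives (\ref{eq:m1})--(\ref{eq:m3}). If $q_{ij}=\theta_j$ for $i\neq j$, put $\theta=\sum_j\theta_j$. The eigenvector equation becomes $\theta_j=v_j(\rho+\theta-\lambda_j)$. All the $\theta_j$ are positive by irreducibility, so $\rho+\theta>\lmax$, and (H1) follows.
\end{proof}

\subsection{The Peer Assembly and optimality}

The next result requires none of (H1)--(H3). The convergence to $v$ is known \cite{Rousset,Cloez}. What we need is that the first correction never vanishes under bias.

\begin{proposition}\label{pr:peer}
Let $\bar\pi_{(N)}$ be the stationary distribution of an agent in the complete graph on $N$ nodes. Then $\bar\pi_{(N)}\to v$ and
\begin{equation}\label{eq:peer}
\lim_{N\to\infty}N\lambda'(v-\bar\pi_{(N)})=\sum_j\lambda_jv_j(h_j-1)^2 .
\end{equation}
This limit is positive if and only if $\beta>0$. Consequently, if $\beta>0$, the order $1/d$ in {\rm(\ref{eq:m2})} cannot be improved, and there are two graphs on the same nodes with different expected stationary opinion shares.
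\end{proposition}

\begin{proof}
The vector $m$ of opinion frequencies jumps by $(e_j-e_i)/N$ at rate $Nm_i\big(q_{ij}+\lambda_jm_jN/(N-1)\big)$. By the limit principle, its stationary distribution converges to the point mass at $v$. The stationary mean of the generator applied to $\log h'm$ is zero. Expanding the logarithm to second order, we get
\[
\rho-\lambda'\bar\pi_{(N)}=E\Big[\frac1{2N}\sum_{i\ne j}m_i(q_{ij}+\lambda_jm_j)\frac{(h_j-h_i)^2}{(h'm)^2}-\frac1{N-1}\Big(\frac{h'\Lambda m}{h'm}-\lambda'm\Big)\Big]+O(N^{-2}).
\]
The eigenvector equations give
\begin{equation}\label{eq:dir}
\sum_{i\ne j}v_iq_{ij}(h_j-h_i)^2=\sum_jv_j(\lambda_j-\rho)h_j^2 ,
\end{equation}
while $\sum_{i,j}v_iv_j\lambda_j(h_j-h_i)^2=\sum_jv_j\big[(\lambda_j+\rho)h_j^2-2\lambda_jh_j\big]$. Multiplying the expansion by $N$ and letting $m\to v$ proves (\ref{eq:peer}).

If the limit is zero, then $h_j=1$ whenever $\lambda_j>0$. The right side of (\ref{eq:dir}) is then $\rho(1-\sum_jv_jh_j^2)\le0$. By irreducibility $h$ is constant, and hence so is $\lambda$. Conversely, $h=\one$ when $\beta=0$.

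Finally, let $\beta>0$ and fix $n$ with $\bar\pi_{(n)}\ne v$. For a large multiple $N$ of $n$, the complete graph on $N$ nodes and the union of $N/n$ complete graphs on $n$ nodes have different expected shares.
\end{proof}

\section{A special case: binary opinions}

Let $M=2$ and $\lambda_1>\lambda_2$, so that opinion 1 is favored. Put
\[
a=q_{21},\qquad b=q_{12},\qquad c=a+b+\lambda_1,\qquad \ell=\lambda_2+\beta v_2 .
\]
Then $v_2$ is the root in $(0,1)$ of
\begin{equation}\label{eq:v2}
cv_2=b+\lambda_2v_2+\beta v_2^2 .
\end{equation}
Let $p_n$ be the stationary probability of opinion 1 in the Peer Assembly of $n$ agents. It is given explicitly by the birth--death formulas of \cite{BCD19}.

\begin{theorem}\label{th:binary}
Let $M=2$ and $\lambda_1>\lambda_2$. For every graph with degrees at least $d$ and every agent $r$,
\begin{equation}\label{eq:range}
p_{d+1}\le\bar\pi^r_1<v_1 ,
\end{equation}
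and neither end can be improved. Moreover,
\begin{equation}\label{eq:two}
\frac{\beta\ell v_1v_2}{2c^2}\Big(\frac1{d_r}+\sum_s\frac{w_{rs}}{d_s}\Big)\ \le\ v_1-\bar\pi^r_1\ \le\ \frac{\beta\ell v_2}{a(a+b+\beta)\,d}.
\end{equation}
\end{theorem}

\begin{proof}
For a set $A$ of agents, let $u(A)$ be the stationary probability that all of them hold opinion 2, with $u(\emptyset)=1$. We use the equations for $u$ that underlie the coalescing duality of the biased voter model \cite{Liggett}. By (\ref{eq:rate}), the drift of $X_2^r$ is
\[
b-cX^r_2+\sum_sw_{rs}\big(\lambda_2X_2^s+\beta X_2^rX_2^s\big).
\]
Only one agent jumps at a time. Hence stationarity of $\prod_{r\in A}X_2^r$ means that $u=\DD u$ on nonempty sets, where, with $n=|A|$ the cardinality of $A$,
\[
\DD g(A)=\frac1{cn}\sum_{r\in A}\Big[b\,g(A\setminus\{r\})+\sum_sw_{rs}\Big(\lambda_2\,g\big((A\setminus\{r\})\cup\{s\}\big)+\beta\,g(A\cup\{s\})\Big)\Big].
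\]
The coefficients of $\DD$ are nonnegative and add up to $1-a/c$. Looking at a set where $g$ is largest, we obtain, for $\varepsilon\ge0$,
\begin{equation}\label{eq:max}
g(\emptyset)=0,\quad g\le\DD g+\varepsilon\ \text{ on nonempty sets}\quad\Longrightarrow\quad g\le c\varepsilon/a .
\end{equation}
If $g(A)=F_n$ depends only on the cardinality, then
\begin{equation}\label{eq:F}
c\,\DD g(A)=bF_{n-1}+\lambda_2F_n+\beta F_{n+1}+\omega(A)\big[\lambda_2(F_{n-1}-F_n)+\beta(F_n-F_{n+1})\big],
\end{equation}
where
\[
\omega(A)=\frac1n\sum_{r,s\in A}w_{rs}\le\frac{n-1}{d}.
\]
In the complete graph on $d+1$ nodes the last inequality is an equality.

First let $F_n$, for $0\le n\le d+1$, be the value of $u$ on sets of size $n$ in that complete graph, and put $F_n=F_{d+1}$ for $n>d+1$. This sequence is nonincreasing, so the bracket in (\ref{eq:F}) is nonnegative. On the given graph we therefore have $\DD g(A)\le g(A)$ for $1\le n\le d+1$. For $n>d+1$ we have $\DD g(A)=(1-a/c)g(A)\le g(A)$. By (\ref{eq:max}), applied to $u-g$, it follows that $u\le g$. For $A=\{r\}$ this is the left inequality in (\ref{eq:range}).

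Next let $F_n=v_2^n$ and $\psi(A)=u(A)-v_2^n$. Equations (\ref{eq:v2}) and (\ref{eq:F}) give
\begin{equation}\label{eq:psi}
\psi(A)=\DD\psi(A)+\frac{\ell}{c}\,\omega(A)\,v_1v_2^{n-1}.
\end{equation}
Applying (\ref{eq:max}) to $-\psi$ shows that $\psi\ge0$. Hence, for $r\ne s$,
\[
\psi(\{r,s\})\ge\frac{\ell v_1v_2}{2c}(w_{rs}+w_{sr}).
\]
For a singleton, $\psi(\{r\})=v_1-\bar\pi_1^r$ and (\ref{eq:psi}) reads
\begin{equation}\label{eq:single}
c\,\psi(\{r\})=\sum_sw_{rs}\big[\lambda_2\psi(\{s\})+\beta\psi(\{r,s\})\big].
\end{equation}
This proves the lower bound in (\ref{eq:two}), and with it the right inequality in (\ref{eq:range}).

Since $(n-1)v_2^{n-1}\le v_2/v_1$, the last term of (\ref{eq:psi}) is at most $\ell v_2/(cd)$. Thus $\psi\le\ell v_2/(ad)$ by (\ref{eq:max}). Inserting this bound for pairs in (\ref{eq:single}) and maximizing over $r$ gives the upper bound in (\ref{eq:two}).

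The left end of (\ref{eq:range}) is attained by the complete graph on $d+1$ nodes. By (\ref{eq:two}), the right end is approached by large complete graphs.
\end{proof}

\begin{remark}
The weak inequality $\bar\pi_1^r\le v_1$ is an instance of the comparison in \cite{McVinish}. The new assertions are the extremal property of the Peer Assembly and the two-sided estimate. On a $d$-regular graph, the latter shows that the deficit of every agent is of exact order $1/d$, whatever the size of the graph.
\end{remark}

\section{Loss of consensus with four opinions}

On the complete graph, convergence to $v$ holds for every pair $(Q,\lambda)$. One might then expect (H1)--(H3) to be artifacts of the proof. The following theorem, proved in the Appendix, shows that they cannot simply be dropped.

\begin{theorem}\label{th:counter}
For $M=4$ there exist a rate matrix $Q$ with positive off-diagonal entries, positive intensities $\lambda$ and a number $\varepsilon_0>0$ with the following property. For every $d$ there is a connected undirected graph with degrees at least $d$, containing agents $r$ and $s$ such that
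\[
|\bar\pi^r-v|\ge\varepsilon_0,\qquad|\bar\pi^r-\bar\pi^s|\ge\varepsilon_0 .
\]
\end{theorem}

The construction is based on the map
\[
T(y)=(\lambda'y\,I-Q')^{-1}\Lambda y ,
\]
which gives the stationary distribution of an agent whose neighbors have constant opinion frequencies $y$. The vector $v$ is a fixed point of $T$, and it can be unstable when the stand-alone chain runs around a cycle. In a hierarchy of layers of rapidly decreasing size, each layer listens almost only to the previous one, so the layers iterate $T$. A small deviation caused by the finite degrees is then amplified to a fixed size.

\section{Numerical examples}

The biased experiment on general topologies in \cite{BCD19} has $N=100$, $q_{12}=q_{21}=1$, $\lambda_1=1$ and $\lambda_2=0$. Here $v_1=(\sqrt5-1)/2$, $p_2=3/5$ and $p_3=14/23$. Table~\ref{tab} lists bounds obtained from Theorem~\ref{th:binary}, rounded outwards. They hold for each agent, and hence for the expected share of opinion 1.

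\begin{table}[h]
\centering
\begin{tabular}{l|cc|c}
Topology & Lower bound & Upper bound & Monte Carlo estimate in \cite{BCD19}\\ \hline
any graph & 0.6000 & 0.6181 & --\\
complete & 0.6175 & 0.6180 & 0.6167\\
ring & 0.6086 & 0.6131 & --\\
star & 0.6000 & 0.6130 & 0.6152
\end{tabular}
\caption{Stationary probability of the promoted opinion.}\label{tab}
\end{table}

The interval for the complete graph is disjoint from those for the ring and the star. Thus topology matters among connected graphs of the same size, in the very example that prompted the question. On the other hand, no two graphs can differ by more than $0.0181$, which explains why the effect was hard to detect by simulation. The two estimates miss their intervals by about $0.001$ and $0.002$. This is no more than the sampling error visible in the unbiased experiment of \cite{BCD19}, where the exact mean is $1/2$.

\section{Discussion and concluding remarks}

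Exact independence of the topology characterizes unbiased influence. Under (H1), (H2) or (H3) it survives up to an error of order $1/d$, and the outcome of a biased policy can then be computed from an $M\times M$ eigenvalue problem. With two opinions, finite degrees always work against the promoted opinion, and the largest possible loss is that of a small Peer Assembly. With four opinions, the position of an agent in the network can affect its distribution by a fixed amount even when all degrees are large.

Conditions (H1)--(H3) are sufficient, and no claim of necessity is made. In particular, we do not know whether Theorem~\ref{th:main} holds for all models with three opinions. It would also be useful to replace the minimum degree by a local quantity, since real networks contain poorly connected users.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{le:transfer}}

We may assume $\gamma\le\alpha$. The letter $C$ denotes constants with the dependence stated in the lemma. On $\ZZ^N$, the derivative of $f$ at $x\in\PP^N$ is
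\[
(J(x)z)^r=\big(Q'-\lambda'(Wx)^rI\big)z^r+(\Lambda-x^r\lambda')(Wz)^r .
\]
Since $f$ is quadratic,
\begin{equation}\label{eq:quad}
f(x+z)-f(x)=J(x+z/2)z=J(x)z-n(z),\qquad n(z)^r=\big(\lambda'(Wz)^r\big)z^r .
\end{equation}
Differentiating (\ref{eq:S}) at $v$ gives $\|e^{J(v)t}\|\le C_0e^{-\gamma t}$. Also, $\|J(x)-J(v)\|\le\beta\|x-v\|$. Let $x(t)$ be a solution of $\dot x=f(x)$, or the midpoint of two solutions. By (\ref{eq:S}), the integral of $\|J(x(t))-J(v)\|$ over $[0,\infty)$ is at most $2\beta C_0/\gamma$. Gronwall's inequality then shows that the transition operator of $\dot z=J(x(t))z$ satisfies
\begin{equation}\label{eq:U}
\|U(t,\tau)\|\le Ce^{-\gamma(t-\tau)} .
\end{equation}

Fix $x\in\PP^N$. For each agent $s$, let $x_{(s)}\in\PP^N$ differ from $x$ at most in component $s$, and put
\[
z_s(t)=\Phi_t(x_{(s)})-\Phi_t(x),\qquad o_s(t)=z_s(t)-D\Phi_t(x)z_s(0).
\]

\emph{Step 1: effect of one agent.} By (\ref{eq:quad}), $\dot z_s=J(\hat x(t))z_s$, where $\hat x(t)$ is the midpoint of the two solutions. Let $\zeta(t)\in\ZZ^N$ vanish outside component $s$ and solve
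\[
\dot\zeta^s=\big(Q'-\lambda'(W\hat x)^sI\big)\zeta^s,\qquad\zeta(0)=z_s(0).
\]
Then $|\zeta^s(t)|\le2\kappa e^{-\gamma t}$. The difference $z_s-\zeta$ starts from zero and solves the same equation as $z_s$, with the additional input $w_{rs}(\Lambda-\hat x^r\lambda')\zeta^s$ in component $r$. This input has norm at most $Ce^{-\gamma t}/d$. By (\ref{eq:U}), $\|z_s-\zeta\|\le Ce^{-\gamma t/2}/d$. Since also $\|W\zeta\|\le|\zeta^s|/d$, we obtain
\begin{equation}\label{eq:one}
\max_{r\ne s}|z_s^r(t)|\le\frac Cd e^{-\gamma t/2},\qquad\|Wz_s(t)\|\le\frac Cde^{-\gamma t/2}.
\end{equation}

\emph{Step 2: summation over the agents.} For a linear operator $U$ on $\ZZ^N$ and vectors $g_s\in\ZZ^N$,
\begin{equation}\label{eq:sign}
\max_r\sum_s|(Ug_s)^r|\le M\|U\|\max_r\sum_s|g^r_s| .
\end{equation}
Indeed, for fixed $r$ and $j$, suitable signs give $\sum_s|(Ug_s)^r_j|=(U\sum_s\pm g_s)^r_j$.

Let $U$ now be the transition operator along $\Phi_t(x)$, so that $U(t,0)=D\Phi_t(x)$. By (\ref{eq:quad}),
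\[
o_s(t)=-\int_0^tU(t,\tau)\,n(z_s(\tau))\,d\tau .
\]
Put $S(t)=\max_r\sum_s|z^r_s(t)|$, and note that $S(0)\le2$. From (\ref{eq:U})--(\ref{eq:sign}) we get
\[
\max_r\sum_s|o^r_s(t)|\le I(t):=\frac{C\beta}d\int_0^te^{-\gamma(t-\tau)}e^{-\gamma\tau/2}S(\tau)\,d\tau,\qquad S(t)\le Ce^{-\gamma t}+I(t).
\]
Gronwall's inequality, applied to $e^{\gamma t}S(t)$, gives $S(t)\le Ce^{-\gamma t}$. Therefore, for $r\ne k$,
\begin{equation}\label{eq:rem}
\sum_s|o_s^r(t)|\le\frac{C\beta}de^{-\gamma t},\qquad\sum_s|z_s^r(t)|\,|z_s^k(t)|\le\frac Cde^{-\gamma t}.
\end{equation}
The second bound uses (\ref{eq:one}) and the fact that each $s$ differs from at least one of $r$ and $k$.

\emph{Step 3: comparison of generators.} Let $X_{(s,j)}$ be the state obtained from $X$ by giving opinion $j$ to agent $s$. Let $c_{sj}(X)\le C$ be the rate of this transition, so that $f(X)=\sum_{s,j}c_{sj}(X)(X_{(s,j)}-X)$. Take $G_t(x)=\Phi^r_t(x)_i$ or $G_t(x)=\Phi^r_t(x)_i\Phi_t^k(x)_j$. In both cases $\partial_tG_t(x)=DG_t(x)f(x)$. Writing $X=X(\tau)$ and $G=G_{t-\tau}$, we have
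\[
\frac d{d\tau}E[G_{t-\tau}(X(\tau))]=E\sum_{s,l}c_{sl}(X)\big[G(X_{(s,l)})-G(X)-DG(X)(X_{(s,l)}-X)\big].
\]
For each opinion $l$, apply (\ref{eq:rem}) with $x=X$ and $x_{(s)}=X_{(s,l)}$, at time $t-\tau$. The bracket is bounded in absolute value by $|o^r_s|$ in the first case, and by $|o_s^r|+|o_s^k|+|z^r_s||z^k_s|$ in the second. The derivative is thus bounded by $C\beta e^{-\gamma(t-\tau)}/d$ and $Ce^{-\gamma(t-\tau)}/d$, respectively. Integration over $\tau\in[0,t]$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:counter}}

Put $R=(\rho I-Q')^{-1}$. The derivative of $T$ at $v$ is $H=RB$, regarded as an operator on the three-dimensional space $\ZZ$.

\emph{Step 1: the fixed point can be unstable.} Indices are taken modulo 4. Let
\[
g=(1,\tfrac1{52},1,1)',\qquad\lambda=\tau(0,g_2,g_3,g_4)',\qquad\tau>52 .
\]
The only stand-alone transitions are $j\to j+1$, with rates $q_j=g_j+\lambda_j-\rho$. Here $\rho\in(0,1)$ is chosen so that $\prod_jq_j=\prod_jg_j$, which is possible by continuity. The relations $g_jv_j=q_{j-1}v_{j-1}$ are then consistent and define a positive $v\in\PP$ with $(Q'+\Lambda)v=\rho v$. So $\rho$ and $v$ have their usual meaning. As $\tau\to\infty$, the rates $q_2,q_3,q_4$ diverge and $v\to e_1$.

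Consider the following linear system in the complex unknowns $(u_1,\dots,u_4,\mu)$:
\begin{equation}\label{eq:sys}
u_1-u_4=\mu,\qquad g_j(\zeta u_j-u_{j-1})=\mu\quad(j=2,3,4),\qquad\sum_jv_ju_j=0 .
\end{equation}
Its determinant is a polynomial in $\zeta$ whose coefficients depend continuously on $v$. For $v=e_1$, elimination shows that a nonzero solution exists exactly when
\[
\zeta^3+\zeta^2+\zeta+52=(\zeta+4)(\zeta^2-3\zeta+13)=0 .
\]
For large $\tau$, system (\ref{eq:sys}) therefore has a nonzero solution at some $\zeta$ tending to $(3+\mathrm i\sqrt{43})/2$. The real part of this limit exceeds 1, so $w=1-(\zeta-1)/\tau$ satisfies $0<|w|<1$ for large $\tau$.

Put $z_j=v_ju_j$. Then $z\ne0$, and (\ref{eq:sys}) says that $\one'z=0$ and $(\rho I-Q'-w\Lambda)z=\mu v$. Summing the entries gives $\mu=-w\lambda'z$, whence $Hz=z/w$. Thus $H$ has spectral radius greater than 1. By continuity, the same is true on a nonempty open subset of the set $\mathcal O=(0,\infty)^{16}$ of positive parameters $(q_{ij},\lambda_j)$, $i\neq j$. From now on the parameters belong to $\mathcal O$.

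\emph{Step 2: a source of deviation.} Fix $d$ and $\eta\in[0,1)$. Consider a process formed by $d$ agents, called hubs, and a vector $y\in\PP$. Each hub jumps from $i$ to $j$ at rate $q_{ij}+\lambda_j((1-\eta)v_j+\eta y_j)$, and
\[
\dot y=Q'y+\Lambda\bar X-(\lambda'\bar X)y ,
\]
where $\bar X$ is the vector of opinion frequencies among the hubs.

Let $\theta=\sum_j\min_{i\ne j}q_{ij}>0$. The stand-alone chain contains a reset, at rate $\theta$, to an opinion independent of the current one. In particular $|e^{Q't}z|\le e^{-\theta t}|z|$ on $\ZZ$. Couple two copies of the process so that corresponding hubs share their resets and, while they agree, jump together as much as possible. Let $\chi$ be the expected fraction of disagreeing hubs and $\phi$ the expected distance between the two vectors $y$. Then
\[
D^+\chi\le-\theta\chi+\eta\lmax\phi,\qquad D^+\phi\le-\theta\phi+4\lmax\chi .
\]
If $4\eta\lmax^2<\theta^2$, both quantities decay. The stationary distribution is then unique, and the same argument applies to any finite number of independent copies. Let $p(\eta)=E[\bar X]$ in steady state.

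Put $\tilde y=y-v$ and $\tilde X=\bar X-v$. Stationarity of $\bar X$ gives
\[
p(\eta)-v=\eta R\,E[B\tilde y-(\lambda'\tilde y)\tilde X].
\]
By the limit principle, the stationary distribution converges as $\eta\to0$ to the one for $\eta=0$. Hence
\begin{equation}\label{eq:seed}
p(\eta)=v+\eta\xi_d+o(\eta),\qquad\xi_d=R\,E_0[B\tilde y-(\lambda'\tilde y)\tilde X],
\end{equation}
where $E_0$ is the stationary expectation for $\eta=0$.

For $\eta=0$ the hubs are independent chains with stationary distribution $v$, and the drift of $\tilde X$ is $(Q'-\rho I)\tilde X$. Thus $E_0[\tilde X\tilde X']=\Omega/d$, where $\Omega=\mathrm{diag}(v)-vv'$, and $E_0|\tilde X|^3=O(d^{-3/2})$. Moreover,
\[
\dot{\tilde y}=(Q'-\rho I)\tilde y+B\tilde X-(\lambda'\tilde X)\tilde y=(Q'-\lambda'\bar XI)\tilde y+B\tilde X .
\]
In steady state this gives $|\tilde y(t)|\le\lmax\int_0^\infty e^{-\theta s}|\tilde X(t-s)|\,ds$, and so $E_0|\tilde y|^3=O(d^{-3/2})$ by Minkowski's inequality. Let $\Gamma_d=E_0[\tilde y\tilde X']$. Stationarity of $\tilde y$ and of $\tilde y\tilde X'$ yields
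\[
E_0[\tilde y]=-R\Gamma_d\lambda,\qquad(Q'-\rho I)\Gamma_d+\Gamma_d(Q-\rho I)+B\Omega/d=O(d^{-3/2}).
\]
The matrix $Q'-\rho I$ is Hurwitz. It follows that, as $d\to\infty$,
\[
d\,\xi_d\to\xi:=-R(BR\Gamma+\Gamma')\lambda,\qquad\text{where}\quad(Q'-\rho I)\Gamma+\Gamma(Q-\rho I)+B\Omega=0 .
\]

\emph{Step 3: the deviation has an unstable component.} The determinant of $(\xi,H\xi,H^2\xi)$ in a fixed basis of $\ZZ$ is a real analytic function on the connected set $\mathcal O$. We show that it is not identically zero.

Take $q_{ij}=\theta_j$ for $i\ne j$, and distinct $\lambda_j$. On $\ZZ$ we then have $Q'=-\theta I$ and $H=B/(\rho+\theta)$. The matrix $B\Omega=(I-v\one')\Lambda\,\mathrm{diag}(v)(I-\one v')$ is symmetric, with columns in $\ZZ$. Hence $\Gamma=B\Omega/(2(\rho+\theta))$. Since $\Omega\lambda=Bv$,
\[
\xi=-\frac{(H+I)H\,Bv}{2(\rho+\theta)} .
\]
For real nonzero $z\in\ZZ$ we have $z'\mathrm{diag}(v)^{-1}Bz=\sum_j\lambda_jz_j^2/v_j>0$, so $H$ and $H+I$ are invertible on $\ZZ$. Also, $B^kv=P_k(\Lambda)v$ with $P_k$ a monic polynomial of degree $k$. The four $\lambda_j$ being distinct, $Bv$, $B^2v$ and $B^3v$ are independent. So are $\xi$, $H\xi$ and $H^2\xi$.

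The determinant is therefore nonzero on a dense subset of $\mathcal O$. Fix $(Q,\lambda)$ in this subset and in the open set of Step 1. Split $\ZZ=\ZZ_u\oplus\ZZ_c$ into the invariant subspaces of $H$ for the eigenvalues of modulus greater than 1 and at most 1. For large $d$, the vectors $\xi_d$, $H\xi_d$, $H^2\xi_d$ span $\ZZ$, and hence $\xi_d\notin\ZZ_c$. It is enough to prove the theorem for such $d$.

\emph{Step 4: amplification.} Choose norms on the two subspaces, and numbers $\alpha_1>\alpha_2>1$, such that $|Hz_u|_u\ge\alpha_1|z_u|_u$ and $|Hz_c|_c\le\alpha_2|z_c|_c$. Let $\mathcal C$ be the cone $\{|z_c|_c\le|z_u|_u\}$. Since $T(v+z)=v+Hz+O(|z|^2)$, there is $\varepsilon_0>0$, independent of $d$, with the following property. If $z\in\mathcal C$ and $|z|\le3\varepsilon_0$, then $T(v+z)-v\in\mathcal C$, and its unstable component has norm at least $\frac12(\alpha_1+\alpha_2)|z_u|_u$.

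By Step 3, some $H^{k_0}\xi_d$ is interior to $\mathcal C$. By (\ref{eq:seed}), we can fix $\eta>0$ so small that Step 2 applies and that, with $p=p(\eta)$, the vector $T^{k_0}(p)-v$ is a nonzero element of $\mathcal C$. Further iteration gives $k\ge1$ such that
\begin{equation}\label{eq:escape}
|T^k(p)-v|>3\varepsilon_0 .
\end{equation}

\emph{Step 5: the graph.} For integers $n,\nu\ge d$, take the following agents and edges.
\begin{itemize}
\item There is a clique of $n$ agents.
\item There are $\nu^{k+1}$ groups, each formed by $d$ hubs and $\lceil\eta n/(1-\eta)\rceil$ followers. Each hub is joined to the whole clique and to all the followers in its group. The set of all hubs is called $L_0$.
\item For $i=1,\dots,k$ there is a layer $L_i$ of $\nu^{k+1-i}$ agents, each joined to all of $L_{i-1}$.
\end{itemize}
The graph is connected and all its degrees are at least $d$.

Keep $\nu$ fixed and let $n\to\infty$. Apply the limit principle to the opinions in $L_0,\dots,L_k$, together with the opinion frequencies in the clique and in each set of followers. In the limit the clique frequencies obey the replicator--mutator equation, so in steady state they equal $v$. Each hub gives weight $1-\eta$ to the clique, $\eta$ to its followers and zero to $L_1$. The groups thus become independent copies of the process of Step 2, and their stationary distribution converges to the product one.

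Let $Z_i$ be the vector of opinion frequencies in $L_i$, in steady state. By the law of large numbers over the groups, we can choose $n=n(\nu)$ so large that, as $\nu\to\infty$, $E|Z_0-p|\to0$ and the distribution of a clique agent tends to $v$.

We claim that $E|Z_i-T^i(p)|\to0$ for each $i\le k$. Assume this for $i-1$, and put $y=T^{i-1}(p)$. All agents of $L_i$ see the same neighbor frequencies $Y_i$, and $|Y_i-Z_{i-1}|\le2\nu^{-2}$. The drift of $Z_i$ is
\[
(Q'-\lambda'yI)(Z_i-T(y))+O(|Y_i-y|),
\]
and $Z_i$ makes jumps of size $O(1/|L_i|)$ at total rate $O(|L_i|)$. Apply stationarity to a quadratic Lyapunov function of the Hurwitz matrix $Q'-\lambda'yI$, centered at $T(y)$. This gives, with $C$ independent of $\nu$,
\[
E|Z_i-T(y)|^2\le C\big(E|Y_i-y|+1/|L_i|\big)\to0 ,
\]
which proves the claim.

By symmetry, an agent $r\in L_k$ has $\bar\pi^r=E[Z_k]\to T^k(p)$. Let $s$ be an agent of the clique. For large $\nu$ we have $|\bar\pi^r-v|>2\varepsilon_0$ by (\ref{eq:escape}), and $|\bar\pi^s-v|<\varepsilon_0$. \qed

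\end{document}
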